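# On the Privacy Loss of Hiding the Occupancy Array for Fixed Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the user-level differentially private release of a statistic, such as the sample mean or variance, in each of $G$ disjoint subsets ("grids") of a dataset. Suppose that suppressing a fraction $\beta$ of each grid leaves every user in at most $K$ grids. If the numbers of contributions of the users to the grids are public, the privacy loss then scales with $K$ in place of $G$. We ask how much of this gain survives when those numbers must also be protected. For pure differential privacy, we show that the optimal privacy loss scales, up to constants, with $K^{k/(k+1)}G^{1/(k+1)}$. Here $k$ is the number of successive suppressions of a fraction $\beta$ whose bias fits within the error tolerance. The exponent is thus a staircase function of the error, and we locate its steps exactly for every weakly continuous statistic. The same staircase governs concentrated and approximate differential privacy, up to logarithmic factors.

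## I. Introduction

A few of the places that a person visits are often enough to identify that person [4]. In a spatio-temporal dataset, the locations of a user's records can therefore be as sensitive as their values. User-level differential privacy (DP), which extends the framework of [3] to users with many records, can protect both.

Rameshwar and Tandon [1] studied the release of sample means and variances in disjoint grids, under the assumption that the *occupancy array*, which lists how many samples each user contributes to each grid, is public. Their algorithm reads the array and suppresses selected users in selected grids. This lowers the largest number of grids that a user occupies, and hence the privacy loss, while keeping the worst-case error fixed.

Our interest is in what this assumption is worth. Consider $n$ buses that pass through all $G$ grids, where every grid but one also has much local traffic. Given the array, one retains these buses only in the quiet grid, and a fixed error costs a privacy loss of order $1/n$. Without the array, the usual remedy is to scale each user down to a total weight $W$. The quiet grid then has weight $nW/G$ and noise $W/\epsilon$, so the same error costs order $G/n$. A better mechanism must use the data of the other users to decide where a user is needed, and must do so privately.

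### A. Comparison with related work and contributions

The work [1] and its single-grid sequel [2] treat the numbers of contributions as public. When they are private, the standard approach bounds each user's contribution [5], [6]. The guarantees in [7], [8] for many groups concern the total $\ell_1$- or $\ell_2$-error, which does not ensure that a small grid is estimated well. Data-dependent weights are used in partition selection [9]–[11], where the aim is to discover many nonempty groups. The Lipschitz extensions of degree lists in [12] are exact on graphs of small maximum degree, whereas our arrays can have large degrees on both sides. We know of no earlier bound on the cost of hiding a suppressible array, beyond the orders $K/n$ and $G/n$, where $n$ is the size of the smallest grid.

Our contributions are as follows.

1. We determine the optimal privacy loss under pure DP, over all mechanisms, up to constant factors. Hiding the array multiplies the loss by $(G/K)^{1/(k+1)}$, and we identify exactly the errors at which $k$ changes.
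2. We give a mechanism, Top-Up, that attains this loss, and a Gaussian mechanism, Reweight, that is optimal for concentrated DP up to a factor $\log^3(2G/K)$.
3. We prove the lower bounds using a random tournament among the grids, in which a suppressible array hides $k+1$ layers of users.

Several ingredients are borrowed. Each stage of Top-Up is an exponential mechanism [13] whose score is a fractional number of deleted users, as in the inverse sensitivity and shifted inverse mechanisms [14], [15]. Retiring large grids over several rounds appears in [10]. The trade-off between the number of layers and the degree recalls the peeling of graphs of low arboricity [16]. The weights in Reweight follow proportional fairness [17]. Lemma V.1 is a form of the standard mutual information [18] and fingerprinting [19]–[21] arguments.

### B. Organization of material

Section II formulates the problem, and Section III states the main theorem and its consequences. Section IV describes the mechanisms, and Section V proves the lower bounds. Section VI concludes. The longer proofs of helper results are in the appendices.

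## II. Preliminaries

### A. Notation

We write $[G]=\{1,\dots,G\}$. For a vector $v$, we write $|v|$ for its $\ell_1$-norm and $v_+$ for its coordinatewise positive part. Inequalities between vectors are coordinatewise.

### B. Problem Formulation

A dataset has finitely many nonempty users. User $\ell$ contributes $m_{g,\ell}\le m$ samples in $[0,U]$ to grid $g\in[G]$, where $m$ and $U$ are public. The occupancy array is $\mathsf A=(m_{g,\ell})$. Put $a_{g\ell}=m_{g,\ell}/m$, and call $n_g=\sum_\ell a_{g\ell}$ the size of grid $g$.

**Definition II.1.** For positive integers $K\le G$ and $n$, and for $\beta\in(0,1)$, the class $\mathcal A=\mathcal A(G,K,\beta,n)$ consists of the arrays with the following two properties. Every grid has $n_g\ge n$. There are sets $\mathcal K_\ell$ of at most $K$ grids each such that
$$\sum_{\ell:\,g\notin\mathcal K_\ell}a_{g\ell}\le\beta n_g\qquad\text{for all }g.$$

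Thus user $\ell$ is retained in $\mathcal K_\ell$ and suppressed elsewhere, as in [1]. For any weights $\theta_\ell\in[0,1]$, the numbers $r_g=\sum_{\ell:\,g\in\mathcal K_\ell}\theta_\ell a_{g\ell}$ satisfy
$$\sum_\ell\theta_\ell a_{g\ell}\le\beta n_g+r_g,\qquad \sum_g r_g\le K|\theta|.\tag{1}$$

Let $\mu_g$ be the empirical distribution of the samples in grid $g$. A *statistic* is a real function $T$ of probability distributions on $[0,U]$ that is continuous under weak convergence. The mean and the variance are examples. A mechanism $M$ has *error $E$* on an array if
$$\max_{g}\ \mathbb E\,|M_g(\mathcal D)-T(\mu_g)|\le E$$
for every dataset $\mathcal D$ with that array. The metric of [1], worst-case bias plus expected noise, is at least as large, so our lower bounds apply to it too.

The sensitivity of $T$ to a fraction $b$ of the samples is
$$\Delta_T(b)=\sup_{\mu,\nu,\nu'}\big|T((1-b)\mu+b\nu)-T((1-b)\mu+b\nu')\big|.$$

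### C. User-Level Differential Privacy

Two datasets are *neighbours* if they differ in the data of one user, including possibly that user's entries of the array. A mechanism is $(\epsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in Y]\le e^\epsilon\Pr[M(\mathcal D')\in Y]+\delta$ for all neighbours and all measurable $Y$. It is $\epsilon$-DP if $\delta=0$. It is $\rho$-zCDP if the Rényi divergence of each order $\alpha>1$ between $M(\mathcal D)$ and $M(\mathcal D')$ is at most $\rho\alpha$.

We use the following standard facts [3], [13], [18].

- Laplace noise of scale $\sigma$ on a function of $\ell_1$-sensitivity $\Delta$ is $(\Delta/\sigma)$-DP. Gaussian noise of variance $\sigma^2$ on a function of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- Sampling from a fixed distribution reweighted by $e^{-\tau d}$, where $d$ has sensitivity $1$, is $2\tau$-DP.
- Both $\epsilon$ and $\rho$ add under adaptive composition. For datasets that differ in $B$ users, they become $B\epsilon$ and $B^2\rho$.
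- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Let $\epsilon_{\rm priv}$ be the infimum of those $\epsilon$ for which one mechanism is $\epsilon$-DP on all datasets and has error $E$ on every array in $\mathcal A$. For a public array $\mathsf A$, the mechanism may depend on $\mathsf A$, and it need be private and accurate only on datasets with that array. Let $\epsilon_{\rm pub}$ be the supremum over $\mathsf A\in\mathcal A$ of the resulting optimal loss. Define $\rho_{\rm priv}$ and $\rho_{\rm pub}$ likewise.

## III. The Optimal Privacy Loss

For an integer $k\ge0$, let
$$\beta_k=1-(1-\beta)^k,\qquad q=(G/K)^{1/(k+1)},\qquad N=Kq=K^{\frac k{k+1}}G^{\frac1{k+1}}.$$
Here $\beta_k$ is the fraction lost in $k$ successive suppressions. Note that $G=Nq^k$.

**Theorem III.1.** *Fix $T$, $\beta$, $E$ and $k$ such that*
$$\Delta_T(\beta_k)<2E<\Delta_T(\beta_{k+1}).\tag{2}$$
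*The following hold for all $n\ge n_0$, all $m$, and all $K\le G$, where $n_0$, $c>0$ and the implied constants depend only on $T,\beta,E$.*

1. *$\epsilon_{\rm priv}=\Theta(N/n)$.*
2. *$\Omega(N/n^2)\le\rho_{\rm priv}\le O\big(N\log^3(2G/K)/n^2\big)$.*
3. *If $\epsilon\le1$ and $\delta\le c/n$, every $(\epsilon,\delta)$-DP mechanism with error $E$ on all of $\mathcal A$ has $\epsilon\ge c\sqrt N/n$.*
4. *If $k\ge1$, then $\epsilon_{\rm pub}=\Theta(K/n)$ and $\rho_{\rm pub}=\Theta(K/n^2)$. If $k=0$, the same holds with $G$ in place of $K$.*

By part 2, the bound in part 3 is tight up to a factor $O\big(\sqrt{\log^3(2G/K)\log(1/\delta)}\big)$. Before proving the theorem, we specialize it to the statistics of [1].

**Corollary III.1.** *For the mean with $0<E<U/2$, put $b=2E/U$. For the variance with $0<E<U^2/8$, put $b=\frac12\big(1-\sqrt{1-8E/U^2}\big)$. If $\ln(1-b)/\ln(1-\beta)$ is not an integer, then Theorem III.1 holds with $k$ equal to its integer part.*

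*Proof.* For the mean, $\Delta_T(b)=Ub$. For the variance, let $\bar\mu$ be the mean of $\mu$. Then
$$\mathsf{Var}((1-b)\mu+b\nu)=(1-b)\mathsf{Var}(\mu)+\mathsf{Var}((1-b)\delta_{\bar\mu}+b\nu).$$
The last term has minimum $0$ over $\nu$. It is convex in $\bar\mu$, so by symmetry we may take $\bar\mu=0$ to maximize it. The mixture then has mean $t\le bU$ and variance at most $t(U-t)$, with equality when $\nu$ is supported on $\{0,U\}$. Hence $\Delta_T(b)=U^2b(1-b)$ for $b\le1/2$, and $\Delta_T(b)=U^2/4$ otherwise. Substituting in (2) gives the claim. ∎

The last formula is the continuous form of [1, Prop. III.1]. The exact sensitivity computed there therefore locates the steps for the variance. For the mean with $\beta=0.05$, the first steps are as follows, with endpoints rounded.

| Range of $E/U$ | Order of $n\epsilon_{\rm pub}$ | Order of $n\epsilon_{\rm priv}$ |
|---|---|---|
| $(0,\ 0.025)$ | $G$ | $G$ |
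| $(0.025,\ 0.049)$ | $K$ | $K^{1/2}G^{1/2}$ |
| $(0.049,\ 0.071)$ | $K$ | $K^{2/3}G^{1/3}$ |
| $(0.071,\ 0.093)$ | $K$ | $K^{3/4}G^{1/4}$ |

Since the optimal loss is nonincreasing in $E$, hiding the array costs a power of $G/K$ at every fixed error between $U\beta/2$ and the trivial value $U/2$.

## IV. Mechanisms for Releasing DP Estimates

Each mechanism estimates a histogram of a part of each grid. That part must contain about a fraction $(1-\beta)^k$ of the grid's samples.

### A. Reduction to Partial Histograms

Round every sample to one of $J$ fixed points, moving it by at most $U/J$. Given a *scale* $u_g\ge n$, let $x_{g\ell}\in\mathbb R_+^J$ be the histogram of user $\ell$ in grid $g$, divided by $mu_g$. Put $f_g=\sum_\ell x_{g\ell}$, so that $|x_{g\ell}|\le1/n$ and $|f_g|=n_g/u_g$. The *defect* of an estimate $y_g\in\mathbb R_+^J$ is
$$D_g=|(y_g-f_g)_+|+\big((1-\beta)^k|f_g|-|y_g|\big)_+ .$$

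**Lemma IV.1.** *There are $J$, $\xi>0$ and a function $\widehat T$, depending only on $T,\beta,E$, such that $\Pr[D_g>\xi|f_g|]\le\xi$ implies $\mathbb E|\widehat T(y_g)-T(\mu_g)|\le E$.*

*Proof.* Let $\hat\mu=y_g/|y_g|$, or any fixed probability vector if $y_g=0$. Let $\widehat T(y_g)$ be the midpoint of the range of $\nu\mapsto T((1-\beta_k)\hat\mu+\beta_k\nu)$. This range has length at most $\Delta_T(\beta_k)$.

Put $\tilde\mu=f_g/|f_g|$. Adding and subtracting $y_g/|f_g|$ gives $|((1-\beta_k)\hat\mu-\tilde\mu)_+|\le D_g/|f_g|$. Take $\nu$ proportional to $(\tilde\mu-(1-\beta_k)\hat\mu)_+$, or arbitrary if this vanishes. Then $(1-\beta_k)\hat\mu+\beta_k\nu$ is within total variation distance $D_g/|f_g|$ of $\tilde\mu$.

By compactness, $T$ is bounded and has a modulus of continuity $\omega$ in the Wasserstein distance. The expected error is therefore at most
$$\tfrac12\Delta_T(\beta_k)+\omega(U\xi+U/J)+\xi(\max T-\min T).$$
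By (2), this is below $E$ for small $\xi$ and large $J$. ∎

This lemma already gives the upper bounds in part 4. For $k\ge1$, take $u_g=n$ and suppress according to the public array. Add Laplace or Gaussian noise of scale $\xi^2/J$ to each retained histogram, and take positive parts. Then $\mathbb ED_g\le\xi^2$ and $|f_g|\ge1$, so the lemma applies. The $\ell_1$-sensitivity is at most $2K/n$, and the squared $\ell_2$-sensitivity is at most $2K/n^2$.

For $k=0$, omit the suppression. This replaces $K$ by $G=N$ and needs no knowledge of the array. In the rest of this section, $k\ge1$.

### B. Estimating the Scales

Grids can have very different sizes, so we first estimate the sizes roughly. The next lemma is proved in Appendix A.

**Lemma IV.2.** *Scales $u_g\ge n$ can be released with $\epsilon=O(N/n)$, or with $\rho=O(N/n^2)$, so that on every array in $\mathcal A$,*
$$\mathbb E\sum_g\frac{n_g}{u_g}\le C_0G\qquad\text{and}\qquad\mathbb E\,\frac{u_g}{n_g}\le C_0\ \text{ for all }g,$$
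*where $C_0$ depends only on $k$ and $\beta$.*

We use these scales from now on. Dividing (1) by $u_g\ge n$ shows that for all weights $\theta_\ell\in[0,1]$ there are $r_g\ge0$ with
$$\sum_\ell\theta_\ell|x_{g\ell}|\le\beta|f_g|+r_g,\qquad\sum_gr_g\le K|\theta|/n.\tag{3}$$
By Markov's inequality, $1/|f_g|\le2C_0/\xi$ except with probability $\xi/2$. To apply Lemma IV.1, it therefore suffices to show that
$$\Pr\big[D_g>\gamma(1+|f_g|)\big]\le\gamma\qquad\text{for all }g,\tag{4}$$
for a sufficiently small constant $\gamma>0$. Both mechanisms below use a small constant $\eta$, a large constant $\Lambda$, and the parameter $\tau=\Lambda N/n$.

### C. Top-Up

For estimates $y_g\in\mathbb R^J_+$ and slacks $s_g\ge0$, let
$$d(y,s)=\min\Big\{|\theta|:\ 0\le\theta_\ell\le1,\ \ \Big|\Big(\sum_\ell(1-\theta_\ell)x_{g\ell}-y_g\Big)_+\Big|\le s_g\ \text{ for all }g\Big\}.$$
This is the fractional number of users that must be deleted for $y$ to cover the data, up to the slacks.

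**Algorithm 1 (Top-Up).** Start from $y^0=0$. For $j=0,\dots,k$:

1. Set $s_g^j=((1-\beta)^{-j}-1)|y_g^j|$ for every $g$.
2. Draw $z\in\mathbb R_+^{G\times J}$ with density proportional to $\exp\big(-|z|/\eta-\tau\,d(y^j+z,s^j)\big)$.
3. Set $y^{j+1}=y^j+z$.

Return $y=y^{k+1}$.

The algorithm never looks for the sets $\mathcal K_\ell$. Their existence ensures that each enlargement of the slack shrinks the expected uncovered mass by a factor $q$.

**Proposition IV.1.** *Given the scales, Top-Up is $2(k+1)\tau$-DP. For suitable constants $\eta$ and $\Lambda$, it satisfies (4) on $\mathcal A$.*

*Proof.* If $\theta$ is feasible for one dataset, setting $\theta_\ell=1$ makes it feasible for any dataset that differs only in user $\ell$. So $d$ has sensitivity $1$, which proves privacy. For accuracy, put
$$R_j=\sum_g\big(|(f_g-y^j_g)_+|-s_g^j\big)_+,\qquad d_j=d(y^{j+1},s^j).$$

*Step 1: bounding $d_j$ by $R_j$.* Condition on everything before stage $j$. There is $z^*\ge0$ with $|z^*|=R_j$ such that $d(y^j+z,s^j)=0$ for all $z\ge z^*$. Let $P$ be the law of independent exponential coordinates of mean $\eta$. Then $P[z\ge z^*]=e^{-R_j/\eta}$, so $Z:=\mathbb E_Pe^{-\tau d}\ge e^{-R_j/\eta}$. The relative entropy of the sampled law with respect to $P$ is $-\tau\,\mathbb Ed_j-\ln Z$, and it is nonnegative. Removing the conditioning,
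$$\mathbb E\,d_j\le\frac{\mathbb ER_j}{\eta\tau}.\tag{5}$$

*Step 2: bounding $R_{j+1}$ by $d_j$.* Let $\theta$ attain $d_j$, and put $e_g=|(f_g-y_g^{j+1})_+|$. By (3),
$$e_g\le s_g^j+\beta|f_g|+r_g\le\big((1-\beta)^{-j}-1\big)|y_g^{j+1}|+\beta\big(|y_g^{j+1}|+e_g\big)+r_g .$$
Rearranging gives $e_g\le s_g^{j+1}+r_g/(1-\beta)$. Therefore
$$R_{j+1}\le\frac{Kd_j}{(1-\beta)n}.\tag{6}$$
If $\Lambda\ge1/((1-\beta)\eta)$, then (5) and (6) give $\mathbb ER_{j+1}\le\mathbb ER_j/q$. Since $\mathbb ER_0\le C_0G$, we get $\mathbb ER_k\le C_0N$. Another use of (5) gives $\mathbb Ed_k/n\le C_0/(\eta\Lambda)$.

*Step 3: the defect.* Deleting $d_k$ users removes mass at most $d_k/n$ from any grid. Hence
$$|f_g|\le|y_g|+s_g^k+d_k/n\le(1-\beta)^{-k}|y_g|+d_k/n,$$
and the second term of $D_g$ is at most $d_k/n$.

For the first term, note that the score does not depend on $z_{g,i}$ once $z_{g,i}\ge(f_{g,i}-y^j_{g,i})_+$. Given that $z_{g,i}$ exceeds this level, its excess is exponential with mean $\eta$. So each stage adds at most $\eta$ to $\mathbb E(y_{g,i}-f_{g,i})_+$. Altogether,
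$$\mathbb ED_g\le(k+1)J\eta+\frac{C_0}{\eta\Lambda}.$$
Choose $\eta$ and then $\Lambda$ to make this at most $\gamma^2$. Markov's inequality gives (4). ∎

With Lemmas IV.1 and IV.2, this proves the upper bound in part 1.

### D. Reweight

For zCDP, we need an estimator of small $\ell_2$-sensitivity. We give a high price to each grid whose mass exceeds a threshold, and we reduce the weight of each user who occupies many expensive grids. Take $\eta\le1/e$, and set
$$\zeta=\eta q^{-k},\qquad\kappa=\frac2\eta\ln\frac1\zeta,\qquad\varphi(t)=\frac1{1+e^{-\kappa(t-1)}}.$$
Let $\alpha_\ell=(|x_{g\ell}|)_{g\in[G]}$. Given thresholds $b_g\ge\eta$, consider weights $w_\ell$ and prices $p_g$ that solve
$$w_\ell=\frac1{1+\langle p,\alpha_\ell\rangle/\tau},\qquad F_g=\sum_\ell w_\ell x_{g\ell},\qquad p_g=\varphi\big(|F_g|/b_g\big).\tag{7}$$
These are the optimality conditions of a smooth convex program in $w$. The next lemma is proved in Appendix B.

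**Lemma IV.3.** *The system (7) has a unique solution. The vector $H$ with entries $H_{g,i}=\ln(p_gF_{g,i}+\eta)$ has squared $\ell_2$-sensitivity at most $24\kappa^2\tau/(\eta^2n)$.*

**Algorithm 2 (Reweight).** Start from $b_g^0=\eta$. For $j=0,\dots,k$:

1. Solve (7) with thresholds $b^j$.
2. Release $v^j_{g,i}=\exp(H_{g,i}+Z^j_{g,i})$, with independent $Z_{g,i}^j\sim\mathcal N(0,\eta/\kappa)$.
3. Set $b_g^{j+1}=e^{4\eta}\max\{b_g^j,|v_g^j|\}/(1-\beta)$.

For each $g$, return as $y_g$ a vector of largest mass among $v_g^0,\dots,v_g^k$.

**Proposition IV.2.** *Given the scales, Reweight is $\rho$-zCDP with $\rho=12(k+1)\kappa^3\tau/(\eta^3n)$. For suitable constants $\eta$ and $\Lambda$, it satisfies (4) on $\mathcal A$.*

The proof is in Appendix C. Since $\kappa=O(\log(2G/K))$, the upper bound in part 2 follows.

## V. Lower Bounds on the Privacy Loss

### A. A Single Block of Users

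Consider a block of at most $B$ users and at most $N'$ *columns*. Each column $c$ draws an independent label $P_c$. With probability $1/3$ each, the label is $0$, is $1$, or is drawn from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Given the labels, each user is *on* in column $c$ independently with probability $P_c$. The data of each user in the block is a fixed function of the set of columns in which that user is on. All other users have fixed data.

For an $\epsilon$-DP, a $\rho$-zCDP or an $(\epsilon,\delta)$-DP mechanism, respectively, define
$$\lambda(B,N')=\sqrt{\frac{6B\epsilon}{N'}},\qquad\sqrt{\frac{6B^2\rho}{N'}},\qquad6\pi B\Big(\frac{e^\epsilon-1}{\sqrt{N'}}+2\delta\Big).$$

**Lemma V.1.** *For any functions $V_c$ of the output with values in $[0,1]$,*
$$\sum_c\big(\mathbb E[V_c\mid P_c=1]-\mathbb E[V_c\mid P_c=0]\big)\le N'\lambda(B,N').$$

The proof is in Appendix D. Each lower bound in Theorem III.1 will follow by showing that $\lambda(B,N')=\Omega(1)$ for $B=O(n)$ and an appropriate $N'$.

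### B. Public Arrays

Put $h=k+1$. By (2), there are distributions $\mu,\nu^+,\nu^-$ with
$$T((1-\beta_h)\mu+\beta_h\nu^+)-T((1-\beta_h)\mu+\beta_h\nu^-)>2E.$$
Let $n^{(0)}=n$, and for $i\in[h]$ let
$$B_i=\Big\lfloor\frac{\beta\, n^{(i-1)}}{1-\beta}\Big\rfloor,\qquad n^{(i)}=n^{(i-1)}+B_i.$$
Then $B:=\sum_iB_i=O(n)$, and $n/n^{(h)}\to1-\beta_h$ as $n\to\infty$.

Fix a list of $n$ *base values* whose empirical distribution tends to $\mu$. For each $i$ and each sign $\pm$, fix a list of $B_i$ values whose empirical distribution tends to $\nu^\pm$. Let $T^\pm$ be the statistic of the base list together with the $h$ lists of sign $\pm$. By continuity, there is a constant $\chi>0$ such that $2E\le(1-\chi)(T^+-T^-)$ for all $n\ge n_0$.

Let $Y_g$ be the projection of $(M_g-T^-)/(T^+-T^-)$ onto $[0,1]$. For a mechanism with error $E$,
$$T(\mu_g)=T^+\ \Rightarrow\ \mathbb EY_g\ge\tfrac{1+\chi}2,\qquad T(\mu_g)=T^-\ \Rightarrow\ \mathbb E[1-Y_g]\ge\tfrac{1+\chi}2.\tag{8}$$

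In what follows, a user *reports* a value by contributing $m$ copies of it. Every grid has $n$ base users, who report the base values and occupy no other grid.

Add $B$ users, one for each position in the $h$ lists, who occupy the first $K$ grids. Treat these grids as columns. A user reports its $+$ value where it is on, and its $-$ value where it is not. The array is fixed and lies in $\mathcal A$. By (8) and Lemma V.1,
$$\lambda(B,K)\ge\chi.\tag{9}$$
If $k=0$, then $B\le\beta(n+B)$, so these users can occupy all $G$ grids and be suppressed in all of them. This gives $\lambda(B,G)\ge\chi$ and completes the proof of part 4.

### C. Private Arrays

**Proposition V.1.** *Let $Q=\lfloor q\rfloor\ge80h^2/\chi^2$. A mechanism that is private on all datasets and has error $E$ on all of $\mathcal A$ satisfies $\lambda(B,KQ)\ge\chi/(4h3^h)$.*

Since $KQ\ge N/2$, this gives the lower bounds in parts 1–3. If $Q$ is smaller, then $N=O(K)$, and they follow from (9).

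*Proof.* Take a complete $Q$-ary tree of height $h$. Assign to each node of height $i\ge1$ its own block of $B_i$ users. We run $K$ independent tournaments on this tree. They share the users, but each has its own grid for every leaf. This uses $KQ^h\le G$ grids.

*The tournament.* Every node receives an independent uniform sign. Every edge from a node $v$ to a child $c$ is a column for the block of $v$, with a label $P_c$ and users who are on, as in Section V-A. Call $c$ *eligible* if $P_c=1$ and $c$ has the same sign as $v$.

The *champion* of a leaf is its grid. An internal node orders its children uniformly at random and inherits the champion of the first eligible child. If there is no eligible child, or if that child has no champion, the node has no champion.

For each edge $(v,c)$ such that $c$ has a champion, the users of $v$ who are on report in that champion. They use the list for the height of $v$ and the sign of $c$.

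*The array lies in $\mathcal A$.* Retain the base users. Retain the block of $v$ only in the champions of $v$, of which there are at most $K$. Consider a grid that is a champion up to height $i$ and no further. It has $n^{(i)}$ retained users. Its only other users come from one block of height $i+1$, and there are at most $\beta n^{(i)}/(1-\beta)$ of them. So at most a fraction $\beta$ of the grid is suppressed.

*The quantity to be tracked.* In a given tournament, let $V(v)$ be $Y_g$ or $1-Y_g$, according as $v$ has sign $+$ or $-$, where $g$ is the champion of $v$. Put $V(v)=1$ if $v$ has no champion. Let $\mathcal E_v$ be the event that all labels on the path from the root to $v$ are $0$. Its probability is at least $3^{-h}$. On $\mathcal E_v$, no user outside the subtree of $v$ is affected by this tournament's variables in that subtree. Also, on $\mathcal E_v$ the dataset depends neither on the sign of $v$ nor on the ordering at $v$.

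Let $A_i$ be the average of $\mathbb E[V(v)\mid\mathcal E_v]$ over all tournaments and all nodes of height $i$. For a leaf, the sign is independent of the output given $\mathcal E_v$, so $A_0=1/2$. A champion of the root has statistic $T^+$ or $T^-$, according to the sign of the root. By (8), $A_h\ge(1+\chi)/2$. We claim that
$$A_i-A_{i-1}\le\sqrt{5/Q}+3^h\lambda(B,KQ).\tag{10}$$
Summing (10) over $i\in[h]$ and using $h\sqrt{5/Q}\le\chi/4$ proves the proposition.

*From a node to its children.* Fix a tournament and a node $v$ of height $i$, and condition on $\mathcal E_v$. Let $I_c$ indicate that $c$ is eligible. Then $I=\sum_cI_c$ is binomial with parameters $(Q,1/6)$. Averaging over the ordering at $v$ turns $V(v)$ into $\sum_cI_cV(c)/I$, or into $1$ if $I=0$. In both cases the result is at most
$$\frac6Q\sum_cI_cV(c)+\Big|1-\frac{6I}Q\Big|.$$
The last term has expectation at most $\sqrt{5/Q}$. The sign of $v$ is independent of the labels, signs and values $V(c)$ of its children. Hence
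$$\mathbb E[V(v)\mid\mathcal E_v]\le\frac1Q\sum_c\mathbb E[V(c)\mid\mathcal E_v,\,P_c=1]+\sqrt{5/Q}.\tag{11}$$

*Removing the block of $v$.* Call a tournament *free* if $\mathcal E_v$ occurs in it. Condition on all variables of the construction, except the columns of the block of $v$ in the free tournaments. These columns, at most $KQ$ in number, keep their original law. The data of all users outside the block is now fixed. So are the signs and champions of the children of $v$, and therefore each $V(c)$ is a fixed function of the output.

We apply Lemma V.1 and average over the conditioning. Since $\Pr[\mathcal E_v]$ is the same in all tournaments,
$$\Pr[\mathcal E_v]\sum_{\text{tournaments}}\ \sum_c\Big(\mathbb E[V(c)\mid\mathcal E_v,P_c=1]-\mathbb E[V(c)\mid\mathcal E_v,P_c=0]\Big)\le KQ\,\lambda(B,KQ).$$
Finally, $\mathcal E_v\cap\{P_c=0\}=\mathcal E_c$. Combining this inequality with (11) and averaging over $v$ gives (10). ∎

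This completes the proof of Theorem III.1.

## VI. Conclusion

A public occupancy array allows one round of suppression to reduce the effective number of grids per user from $G$ to $K$. With a private array, accepting the bias of $k$ rounds reduces it to $K^{k/(k+1)}G^{1/(k+1)}$, and no mechanism does better by more than a constant factor.

Our theorem does not cover errors that lie exactly on a step. Its constants deteriorate near the steps and as $k$ grows, and we have not optimized them or evaluated the mechanisms numerically. It also remains open whether the factor $\log^3(2G/K)$ for zCDP can be removed.

## References

[1] V. A. Rameshwar and A. Tandon, "On improving the composition privacy loss in differential privacy for fixed estimation error," arXiv:2405.06261.

[2] V. A. Rameshwar and A. Tandon, "Bounding user contributions for user-level differentially private mean estimation," arXiv:2502.04749.

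[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[4] Y.-A. de Montjoye, C. A. Hidalgo, M. Verleysen, and V. D. Blondel, "Unique in the crowd: The privacy bounds of human mobility," *Sci. Rep.*, 2013.

[5] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," ICML, 2019.

[6] R. J. Wilson et al., "Differentially private SQL with bounded user contribution," *PoPETs*, 2020.

[7] Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, and M. Gruteser, "Algorithms for bounding contribution for histogram estimation under user-level privacy," ICML, 2023.

[8] W. Dong, D. Sun, and K. Yi, "Better than composition: How to answer multiple relational queries under differential privacy," SIGMOD, 2023.

[9] S. Gopi et al., "Differentially private set union," ICML, 2020.

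[10] M. Swanberg, D. Desfontaines, and S. Haney, "DP-SIPS: A simpler, more scalable mechanism for differentially private partition selection," *PoPETs*, 2023.

[11] J. Y. Chen, V. Cohen-Addad, A. Epasto, and M. Zadimoghaddam, "Scalable private partition selection via adaptive weighting," arXiv:2502.08878.

[12] S. Raskhodnikova and A. Smith, "Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism," FOCS, 2016.

[13] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[14] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," NeurIPS, 2020.

[15] J. Fang, W. Dong, and K. Yi, "Shifted inverse: A general mechanism for monotonic functions under user differential privacy," CCS, 2022.

[16] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," *Distrib. Comput.*, 2010.

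[17] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

[18] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[19] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, 2008.

[20] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

## Appendix A. Proof of Lemma IV.2

We use rounds $i=0,\dots,k+1$, with thresholds $t_i=nq^{k+1-i}$. The noise scales are $\sigma_0=nq^k$ and $\sigma_i=n$ for $i\ge1$. Initially all grids are active.

In round $0$, keep all users. In round $i\ge1$, keep the users whose sum of $a_{g\ell}$ over the active grids is at most $N$. For each active grid, release
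$$\hat n_{g,i}=\sum_{\ell\text{ kept}}a_{g\ell}+\sigma_iZ_{g,i},$$
where the $Z_{g,i}$ are independent standard Laplace or standard Gaussian variables. Put $u_{g,i}=\max\{\hat n_{g,i},t_i\}$. The grid stays active if $\hat n_{g,i}\le t_i$. Let $u_g$ be the value $u_{g,i}$ from the last round in which $g$ is active. Then $u_g\ge n$.

The $\ell_1$-sensitivity and the squared $\ell_2$-sensitivity are at most $G$ in round $0$, and at most $2N$ in each later round. As $G=Nq^k$, the privacy claims follow.

Let $\Phi_i=\sum n_g/u_{g,i}$, summed over the grids active in round $i$, and let $\Phi_{-1}=0$. The grids active in round $i\ge1$ have $u_{g,i-1}=t_{i-1}$, so their total size is at most $t_{i-1}\Phi_{i-1}$. Hence at most $t_{i-1}\Phi_{i-1}/N$ users are not kept. Applying (1) to these users gives, for the active grids in every round,
$$(1-\beta)n_g\le u_{g,i}+\sigma_i|Z_{g,i}|+r_g,\qquad\sum_gr_g\le t_i\Phi_{i-1}.$$
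Dividing by $u_{g,i}\ge t_i\ge\sigma_i$ and summing gives $(1-\beta)\mathbb E\Phi_i\le2G+\mathbb E\Phi_{i-1}$. Since $\sum_gn_g/u_g\le\sum_i\Phi_i$, the first bound follows.

If $u_g>2n_g$, then $u_g=\hat n_{g,i}\ge t_i$ for some $i$, and $\sigma_iZ_{g,i}\ge u_g/2$. When $i=0$, this forces $q\le2Z_{g,0}$. Therefore, in all cases,
$$u_g\le2n_g+2n\sum_{i\ge1}|Z_{g,i}|+n\,|2Z_{g,0}|^{k+1}.$$
Taking expectations and using $n\le n_g$ gives the second bound. ∎

## Appendix B. Proof of Lemma IV.3

We add a user, numbered $0$, continuously. Give this user multiplicity $t_0=t\in[0,1]$, give all others multiplicity $t_\ell=1$, and replace $F_g$ in (7) by $\sum_\ell t_\ell w_\ell x_{g\ell}$. Write $\psi_g=|F_g|$. The system becomes a fixed-point equation for $\psi$, which has a solution by Brouwer's theorem. For two solutions,
$$\langle p-p',\psi-\psi'\rangle=\sum_\ell t_\ell(w_\ell-w'_\ell)\langle p-p',\alpha_\ell\rangle\le0.$$
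Since $\varphi$ is strictly increasing, $\psi=\psi'$.

The Jacobian of the equation in $\psi$ is $\mathsf I+\mathsf Q\Gamma$, where
$$\mathsf Q=\frac1\tau\sum_\ell t_\ell w_\ell^2\alpha_\ell\alpha_\ell^{\top},\qquad\Gamma=\operatorname{diag}(\Gamma_g),\qquad\Gamma_g=\frac{\kappa p_g(1-p_g)}{b_g}.$$
It is invertible, as $\mathsf Q$ is positive semidefinite and $\Gamma$ is positive definite. So the solution is smooth in $t$. With dots denoting derivatives,
$$\dot p=\Gamma\dot\psi,\qquad\dot w_\ell=-w_\ell^2\langle\dot p,\alpha_\ell\rangle/\tau,\qquad\dot\psi=w_0\alpha_0-\mathsf Q\dot p.$$

Put $X^2=\sum_g\dot p_g^2/\Gamma_g$ and $Y^2=\dot p^{\top}\mathsf Q\dot p=\tau\sum_\ell t_\ell(\dot w_\ell/w_\ell)^2$. Take the inner product of the equation for $\dot\psi$ with $\dot p$, and use $\Gamma_g\le\kappa p_g/\eta$, $|x_{g0}|\le1/n$ and $w_\ell\langle p,\alpha_\ell\rangle\le\tau$. This gives
$$X^2+Y^2=w_0\langle\dot p,\alpha_0\rangle\le X\Big(\sum_g\Gamma_gw_0^2|x_{g0}|^2\Big)^{1/2}\le X\sqrt{\frac{\kappa\tau}{\eta n}}.$$
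Hence $X^2+Y^2\le\kappa\tau/(\eta n)$. Next,
$$\dot H_{g,i}=\frac{\dot p_gF_{g,i}\;+\;p_gw_0x_{g0,i}\;+\;p_g\sum_\ell t_\ell\dot w_\ell x_{g\ell,i}}{p_gF_{g,i}+\eta}.$$
The squared denominator is at least $\eta p_gF_{g,i}$ and at least $\eta^2$. We bound the squared $\ell_2$-norm of each of the three terms.

- The first is at most $\sum_g\dot p_g^2\psi_g/(\eta p_g)\le\kappa X^2/\eta$. Here we used $s(1-\varphi(s))\le1$ for $s\ge0$, which holds as $\kappa\ge1$.
- The second is at most $w_0\langle p,\alpha_0\rangle/(\eta^2n)\le\tau/(\eta^2n)$.
- For the third, the Cauchy–Schwarz inequality gives $\big(\sum_\ell t_\ell\dot w_\ell x_{g\ell,i}\big)^2\le F_{g,i}\sum_\ell t_\ell(\dot w_\ell/w_\ell)^2w_\ell x_{g\ell,i}$. So it is at most $\eta^{-1}\sum_\ell t_\ell(\dot w_\ell/w_\ell)^2w_\ell\langle p,\alpha_\ell\rangle\le Y^2/\eta$.

These bounds sum to at most $2\kappa^2\tau/(\eta^2n)$, so $\|\dot H\|_2^2\le6\kappa^2\tau/(\eta^2n)$. Integrating over $t$ bounds the effect of adding a user. Changing a user is one removal and one addition, which multiplies the squared bound by at most $4$. ∎

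## Appendix C. Proof of Proposition IV.2

Privacy follows from Lemma IV.3 and composition.

For accuracy, note that $\varphi(t)\le\zeta$ for $t\le e^{-\eta}$, and that $\varphi(t)\ge e^{-\eta}$ for $t\ge e^\eta$. Call $(g,j)$ *good* if $|Z^j_{g,i}|\le\eta$ for all $i$. This fails with probability at most $2J\zeta$, independently of the scales. If $(g,j)$ is good, then either $|F_g^j|\le e^\eta b_g^j$ or $|v_g^j|\ge e^{-2\eta}|F_g^j|$. In both cases,
$$|F_g^j|\le e^{2\eta}\max\{b_g^j,|v_g^j|\}=(1-\beta)e^{-2\eta}b_g^{j+1}.\tag{12}$$

Let $S_j=\sum_gp_g^j|F_g^j|$. By (7), $\sum_\ell(1-w_\ell^j)=S_j/\tau$. Apply (3) with $\theta=1-w^j$. We obtain $\sum_gr_g\le S_j/(\Lambda q)$ and, for good $(g,j)$,
$$|f_g|\le e^{-2\eta}b_g^{j+1}+\frac{r_g}{1-\beta}.$$

Grid $g$ contributes at most $\varphi(|f_g|/b_g^{j+1})|f_g|$ to $S_{j+1}$. If $|f_g|\le e^{-\eta}b_g^{j+1}$, this is at most $\zeta|f_g|$. Otherwise, if $(g,j)$ is good, the last display gives $|f_g|\le2r_g/((1-\beta)\eta)$. In the remaining case we use the bound $|f_g|$. For $\Lambda\ge2/((1-\beta)\eta)$, it follows that
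$$\mathbb ES_{j+1}\le(2J+1)\zeta C_0G+\mathbb ES_j/q.$$
Since $\mathbb ES_0\le C_0G$ and $\zeta\le q^{-k}$, we get $\mathbb ES_k\le(1+k(2J+1))C_0N$.

Now fix $g$. Except with probability $2J(k+1)\eta$, all the pairs $(g,j)$ are good. In that case $y_{g,i}\le e^\eta(f_{g,i}+\eta)$ for all $i$. Also, (12) and the recursion for the thresholds give
$$(1-\beta)^k|F_g^k|\le e^{(4k+2)\eta}(|y_g|+\eta).$$
Finally, $|f_g|-|F_g^k|\le S_k/(n\tau)=S_k/(\Lambda N)$. Together, these three bounds give
$$D_g\le(4k+2J+4)\,\eta\,(1+|f_g|)+\frac{S_k}{\Lambda N}.$$
Choose $\eta$ small and then $\Lambda$ large. Markov's inequality for $S_k$ gives (4). ∎

## Appendix D. Proof of Lemma V.1

Let $\phi_c(p)=\mathbb E[V_c\mid P_c=p]$, which is a polynomial in $p$.

*Pure DP and zCDP.* By group privacy, the relative entropy between the outputs on any two of the datasets is at most $B\epsilon$ or $B^2\rho$, respectively. The same bound holds for the mutual information between the labels and the output $M$. As the labels are independent, it also holds for $\sum_cI(P_c;M)$.

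Each label equals $0$ and $1$ with probability $1/3$ each. Pinsker's inequality therefore gives $I(P_c;M)\ge(\phi_c(1)-\phi_c(0))^2/6$. The claim follows from the Cauchy–Schwarz inequality.

*Approximate DP.* Let $O_{cr}$ indicate that user $r$ is on in column $c$. Put $S_{cr}=(O_{cr}-P_c)/\sqrt{P_c(1-P_c)}$ if $0<P_c<1$, and $S_{cr}=0$ otherwise. Differentiating the product Bernoulli law gives
$$\mathbb E\Big[V_c\sum_r(O_{cr}-p)\,\Big|\,P_c=p\Big]=p(1-p)\phi_c'(p).$$
Integrating against the law of $P_c$,
$$\sum_r\mathbb E[V_cS_{cr}]=\frac{\phi_c(1)-\phi_c(0)}{3\pi}.\tag{13}$$

Fix $r$ and put $Z=\sum_cV_cS_{cr}$. Let $Z'=\sum_cV'_cS_{cr}$, where $V'$ is computed after resampling user $r$ given the labels. Given the labels, the $S_{cr}$ are independent of each other and of $V'$, with mean $0$ and variance at most $1$. So $\mathbb EZ'=0$ and $\mathbb E|Z'|\le\sqrt{N'}$.

Both $|Z|$ and $|Z'|$ are at most $\sum_c|S_{cr}|$, whose expectation is at most $N'$. Condition on the labels and on both datasets, and integrate the DP inequality over the tails of the positive and negative parts. This gives
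$$\mathbb EZ\le\mathbb EZ'+(e^\epsilon-1)\mathbb E|Z'|+2\delta N'\le(e^\epsilon-1)\sqrt{N'}+2\delta N'.$$
Summing over the at most $B$ users and using (13) completes the proof. ∎
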